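# Leadtimes, quasiconvexity and (s, S) policies under general backorder costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** When each backordered unit incurs both a fixed and a time-proportional penalty, the loss function of an inventory model need not be quasiconvex. We fix the demand distribution and determine all possible sets of leadtimes at which the loss function is quasiconvex for all cost rates. Under periodic review, they are the sets that contain zero. Under continuous review with compound Poisson demand of arrival rate λ, they are the closed sets that contain [0, 1/λ]. If the demand distribution function is continuous and strictly increasing on [0, ∞), as in our examples, these leadtimes are also exactly those at which an (s, S) policy is average-cost optimal for all cost parameters. Finally, under continuous review, a unimodal demand size density guarantees quasiconvexity if and only if the mean number of customers per leadtime is at most an explicit constant, approximately 1.6698.

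**Keywords:** Inventory; Backorder costs; Leadtimes; (s, S) policies; Reversed hazard rate ordering

## 1. Introduction

In the classical single-item inventory model with backorders, the leadtime affects the parameters of the optimal policy but not its form. With linear holding and backorder costs, the one-step loss function is convex at every leadtime, and the theory of (s, S) policies begun by Scarf [9] applies. Veinott [10] showed that quasiconvexity is enough; see Zheng [11] and Feinberg and Liang [4] for the infinite horizon. Once a fixed penalty is also charged for each unit backordered, however, quasiconvexity may depend on the leadtime. Suppose that (s, S) policies are known to be optimal for an item, whatever its costs, at the leadtimes quoted by two suppliers. Must they be optimal at a leadtime in between, or at a longer one? The purpose of this paper is to settle all questions of this kind.

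Chen and Zheng [3] showed that, at a given leadtime, the loss function is quasiconvex for all cost rates if and only if a certain ratio of distribution functions is nondecreasing. We call such a leadtime *regular*. They verified the condition for the gamma, Poisson, binomial and negative binomial distributions, gave an example in which it fails, and asked whether a unimodal demand density suffices. Rosling [6] obtained necessary and sufficient conditions for several related cost models and identified logconcavity of the distribution function as a general sufficient condition. Badía, Sangüesa and Federgruen [2] established this logconcavity for compound distributions with a logconcave count and a nonincreasing size density. Adrián, Badía and Sangüesa [1] extended Rosling's models to random leadtimes. Distributions for which every periodic review leadtime is regular are said to have a monotone convolution ratio; see [6] and Sangüesa [7].

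These results test one leadtime, or give conditions that cover all leadtimes at once. To our knowledge, the set of regular leadtimes of a fixed distribution has not been studied. The nearest phenomenon we know of is that the unimodality of a Lévy process can change with time (Sato [8, Chapter 10]).

We characterize the possible sets completely. Under periodic review, zero is always regular and there is no other restriction. Under continuous review, the set is closed and contains every leadtime during which at most one customer is expected, and again there is no other restriction. We then prove a converse to the classical optimality theorem. If the demand distribution function is continuous and strictly increasing on $[0,\infty)$, then at each irregular leadtime there are costs for which no (s, S) policy is average-cost optimal. For example, there is a demand distribution for which (s, S) policies are optimal for all costs exactly when the leadtime is zero or a prime number. We also answer the question of Chen and Zheng with a sharp threshold.

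Our examples are obtained by adding thin spikes, possibly infinitely many, to the exponential density. Under periodic review they also have an atom at zero. The costs that defeat (s, S) policies depend on the leadtime, and we make no claim about the size of the resulting loss.

Section 2 treats periodic review and develops the construction. Section 3 adapts it to continuous review. Section 4 is concerned with (s, S) policies, and Section 5 with unimodal demand.

## 2. Periodic review model

We first recall the model. We then show that a suitably placed spike makes one chosen leadtime irregular while sparing the others, and that this operation can be repeated.

Demands in successive periods are iid copies of a nonnegative random variable $D$ with distribution function $\Phi$ and $0<ED<\infty$. Superscripts on distribution functions and densities denote convolution powers, and $D^n$ is the sum of $n$ demands. The leadtime is $L$ periods. The holding cost rate $h$, the backorder cost rate $p$ and the fixed penalty $\pi$ per unit backordered are positive. At inventory position $y$, the loss function is

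$$G(y)=E\left[h(y-D^{L+1})^+ +(p+\pi)(y-D^{L+1})^- -\pi(y-D^L)^-\right],$$

with right derivative

$$G'(y)=-p+(h+p+\pi)\Phi^{L+1}(y)-\pi\Phi^L(y). \tag{1}$$

The leadtime $L$ is regular if $G$ is quasiconvex for all $h,p,\pi>0$. By [3, Lemma 1], whose proof uses only (1), this holds if and only if $R=\Phi^{L+1}/\Phi^L$ is nondecreasing, where $0/0=0$. In particular, $L=0$ is always regular.

We work with densities of the form

$$f(x)=\kappa e^{-x}g(x),\qquad x\ge0, \tag{2}$$

where $\kappa$ is the normalizing constant, so that $f^n(x)=\kappa^ne^{-x}g^n(x)$. Write $F$ for the distribution function of $f$. Let $r_n=f^n/F^n$ for $n\ge1$, let $r_0=0$, and let $e_n(x)=x^{n-1}/(n-1)!$. Call $f$ *admissible* if $g-1$ is nonnegative, smooth and compactly supported in $(0,\infty)$, and

$$\sup_{x>0}\left|\frac{(g^n)^{(k)}(x)}{e_{n-k}(x)}-1\right|<\frac1{25}\qquad\text{for } 2\le n\le7,\quad 0\le k\le\min\{2,n-2\}. \tag{3}$$

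The exponential density, for which $g=1$ and $g^n=e_n$, is admissible.

**Lemma 1.** *If $f$ is admissible, then $r_2(x)<r_3(x)<\cdots$ for all $x>0$. Moreover, $r_1(x)<r_2(x)$ whenever $g(x)=1$.*

**Proof.** Let $\bar r_n$ be the value of $r_n$ for the exponential density. Then $\bar r_{n+1}(x)/\bar r_n(x)=x/EX$, where $X$ has density proportional to $v^{n-1}e^{-v}$ on $[0,x]$. Since $EX\le nx/(n+1)$, this ratio is at least $(n+1)/n$. By (3), $r_n/\bar r_n$ lies in $[12/13,13/12]$ for $2\le n\le7$. As $(13/12)^2<6/5$, we obtain $r_2<r_3<r_4$. If $g(x)=1$, then also $r_1\le\bar r_1\le\bar r_2/2<r_2$ at $x$.

For $4\le n\le7$, (3) gives

$$\frac{g^n\,(g^n)''}{[(g^n)']^2}\le\left(\frac{13}{12}\right)^2\frac{n-2}{n-1}<1.$$

Thus $f^4,\dots,f^7$ are logconcave. Convolution preserves logconcavity [5], so $f^n$ is logconcave for all $n\ge4$. For these $n$,

$$\frac{f^{n+1}(x)}{f^n(x)}=\int_0^x\frac{f^n(x-v)}{f^n(x)}f(v)\,dv$$

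is strictly increasing in $x$. It therefore exceeds $F^{n+1}(x)/F^n(x)$, which means that $r_n(x)<r_{n+1}(x)$. □

Fix a smooth function $b$ with values in $[0,1]$, support $[-1,1]$ and $b(0)=1$. Given an admissible $f$, finitely many distinct points $x_j>0$ and heights $\gamma_j>f(x_j)$, define for small $w>0$

$$\sigma_w(x)=\sum_j\kappa^{-1}e^{x_j}\,[\gamma_j-f(x_j)]\;b\!\left(\frac{x-x_j}{w}\right).$$

Let $f_w$ be the density (2) obtained from $g_w=g+\sigma_w$. As $w\to0$, we have $\int\sigma_w\to0$ and $f_w(x_j)\to\gamma_j$. If also $\xi_w\to\xi$, then

$$\limsup f_w(\xi_w)\le\begin{cases}\gamma_j&\text{if }\xi=x_j,\\ f(\xi)&\text{otherwise.}\end{cases} \tag{4}$$

**Lemma 2.** *For all small $w$, $f_w$ is admissible. As $w\to0$, $F_w^n\to F^n$ uniformly for each $n$, and $f_w^n\to f^n$ uniformly for each $n\ge2$.*

**Proof.** Extend $g$ and $g_w$ by zero to the negative half-line. Their suprema and total variations are bounded by a constant $C$ independent of $w$. The difference $g_w^n-g^n$ is a sum of $n$ terms, each a convolution of $\sigma_w$ with $n-1$ factors equal to $g$ or $g_w$. To differentiate a term $k\le n-2$ times, replace $k$ of these factors by their derivative measures. The convolution of the remaining factors is at most $C^{n-1-k}e_{n-1-k}$, a nondecreasing function. Hence

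$$|(g_w^n-g^n)^{(k)}(x)|\le nC^{n-1}e_{n-1-k}(x)\int\sigma_w .$$

For small $w$ the left side vanishes when $x<\frac12\min_jx_j$. For larger $x$, the ratio $e_{n-1-k}(x)/e_{n-k}(x)$ is bounded. Thus (3) holds for small $w$. The convergence statements follow because $f_w\to f$ in $L^1$ and the $f_w$ are uniformly bounded. □

For the rest of this section, let the demand be zero with probability $1/3$ and have density $f$ otherwise. For $L\ge1$, put $a_n=2^n\binom{L+1}{n}$ and define the following functions of $(L,x)$:

$$Y=\sum_{n\ge0}a_nF^n,\quad U=\sum_{n\ge0}(n-1)a_nF^n,\quad Z=\sum_{n\ge2}a_nf^n,\quad V=\sum_{n\ge2}(n-1)a_nf^n. \tag{5}$$

Expanding $\Phi^L$ and $\Phi^{L+1}$ binomially gives $1/R=3(L-U/Y)/(L+1)$ on $[0,\infty)$. Thus $L$ is regular if and only if $U/Y$ is nondecreasing in $x$. The derivative of $U/Y$ is $W/Y^2$, where

$$W=VY-(a_1f+Z)U=\sum_{0\le k<n}(n-k)\,a_ka_nF^kF^n\,(r_n-r_k). \tag{6}$$

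The second expression comes from pairing symmetric terms, as in [3, Lemma 5].

For admissible $f$ and $x>0$ we have $V>0$. Define

$$H(L,x)=\frac1{a_1}\left(\frac{VY}{U}-Z\right)\ \text{ if }U>0,\qquad H(L,x)=+\infty\ \text{ otherwise}.$$

Then $W(L,x)$ has the sign of $H(L,x)-f(x)$. So $H(L,x)$ is the greatest value of the density at $x$ that the leadtime $L$ tolerates. It is a continuous function of $U,V,Y,Z$ with values in $(-\infty,\infty]$, and by Lemma 2 thin spikes hardly change these four quantities. The next lemma shows that every leadtime is the least tolerant one somewhere.

**Lemma 3.** *Let $f$ be admissible and $L_0\ge1$. There is an $x_0>0$ such that $H(L,x_0)$ is finite and strictly increasing for $L\ge L_0$, and is nonincreasing for $L\le L_0$, strictly so where it is finite.*

**Proof.** First fix $x$, and let $\Delta$ denote the forward difference in $L$. Since $(n-1)\Delta a_n=(L+1)2^n\binom L{n-2}$ for $n\ge2$, we have $\Delta U>0$. Moreover, $\rho=\Delta V/\Delta U$ is the average of $r_2,r_3,\dots$ with weights $2^n\binom L{n-2}F^n$. These weights increase with $L$ in the likelihood ratio order, so $\Delta\rho>0$ by Lemma 1.

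Put $Q=\rho U-V$. Then

$$Q(L)<0\ \text{ if }U(L)\le0,\qquad \Delta Q(L)=U(L+1)\,\Delta\rho(L). \tag{7}$$

Suppose $U(L)>0$ and write $c=V/U$, so that $H=cY/a_1-Z/a_1$. The identity

$$\Delta\!\left(\frac{a_n}{a_1}\right)(L)=\frac{(n-1)\,a_n(L+1)}{2(L+1)(L+2)}$$

gives $c(L+1)\,\Delta(Y/a_1)=\Delta(Z/a_1)$. Therefore

$$\Delta H(L)=\frac{Y(L)}{a_1(L)}\,\Delta c(L)=\frac{Y(L)\,\Delta U(L)}{a_1(L)\,U(L)\,U(L+1)}\;Q(L). \tag{8}$$

By (7) and (8), it suffices to find $x_0$ with $Q(L_0,x_0)>0$ and, if $L_0\ge2$, with $Q(L_0-1,x_0)<0$.

As $x\to0$, $U\to-1$, so $Q(L_0,x)<0$ for small $x$. As $x\to\infty$, $U(L_0,x)\to3^{L_0}(2L_0-1)>0$. Since $e_n\le g^n\le(\sup g)^ne_n$, we also have

$$f^{n+1}(x)/f^n(x)\to\infty\quad\text{as }x\to\infty,\ \text{for every } n\ge 1. \tag{9}$$

Now $\rho(L_0)$ is at least a positive constant times $f^{L_0+2}$, whereas $V(L_0)$ involves only $f^2,\dots,f^{L_0+1}$. Hence $Q(L_0,x)>0$ for large $x$.

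Let $\bar x$ be the largest zero of $Q(L_0,\cdot)$. By (7), $U(L_0,\bar x)>0$, and so $Q(L_0-1,\bar x)<0$ if $L_0\ge2$. Any $x_0$ slightly larger than $\bar x$ will do. □

Say that $f$ is *strict* on a set $A$ of leadtimes if $W(L,x)>0$ for all $L\in A$ and $x>0$. By (6) and Lemma 1, the exponential density is strict on the set of all positive leadtimes.

**Lemma 4.** *Let $A$ and $B$ be disjoint sets of positive integers, with $B$ finite, and let $f$ be admissible and strict on $A$. Points $x_j$ and heights $\gamma_j$ can be chosen so that, for all small $w$, $f_w$ is admissible, is strict on $A$, and makes every leadtime in $B$ irregular.*

**Proof.** For each $L_j\in B$, let $x_j$ be the point given by Lemma 3. The infimum of $H(\cdot,x_j)$ over $A$ is either infinite or attained at a point of $A$ nearest to $L_j$ on one side. We may therefore choose $\gamma_j$ with

$$\max\{f(x_j),H(L_j,x_j)\}<\gamma_j<\inf_{L\in A}H(L,x_j). \tag{10}$$

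If several $x_j$ coincide, keep the largest height. By Lemma 2, for small $w$ the density $f_w$ is admissible and $f_w(x_j)>H_w(L_j,x_j)$, so each $L_j$ is irregular. It remains to prove strictness.

Let $\mathcal X\subset(0,\infty)$ be a compact interval containing the support of $g_w-1$ for all small $w$. Outside $\mathcal X$, we have $W_w>0$ by (6) and Lemma 1.

On $\mathcal X$, Lemmas 1 and 2 give a constant $C$, independent of small $w$, such that $f_w$ satisfies $r_1\le C$, $F^2\ge F^3\ge1/C$, and $r_n-r_2\ge r_3-r_2\ge1/C$ for $n\ge3$. Put $v_n=a_nF_w^n$. Dropping the nonnegative terms of (6) with $k\notin\{1,2\}$, we get

$$W_w\ge\sum_{n\ge3}(n-2)\,v_n\left(\frac{v_2}{C}-2Cv_1\right)-Cv_1v_2 .$$

Both $a_2/a_1$ and $a_3/a_1$ tend to infinity with $L$. Hence $W_w>0$ on $\mathcal X$ for all $L$ above some $\bar L$ that does not depend on $w$.

Finally, suppose that $f_w(\xi_w)\ge H_w(L_w,\xi_w)$ along a sequence $w\to0$, with $\xi_w\in\mathcal X$, $L_w\in A$ and $L_w\le\bar L$. Pass to a subsequence on which $(L_w,\xi_w)\to(L,\xi)$. Then $L\in A$, and the right side tends to $H(L,\xi)$ by Lemma 2. In view of (4), this contradicts either (10) or the strictness of $f$. □

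**Theorem 1.** *In the periodic review model, a set $A$ of nonnegative integers is the set of regular leadtimes of some demand distribution if and only if $0\in A$. For any $\epsilon>0$, the demand can be taken to be zero with probability $1/3$, and otherwise to have a positive density $f$ with $\int_0^\infty|f(x)-e^{-x}|\,dx<\epsilon$ and all moments finite.*

**Proof.** Necessity was noted above. For sufficiency, let $B_1\subset B_2\subset\cdots$ be finite sets whose union is the complement of $A$. Starting from $g_0=1$, apply Lemma 4 repeatedly. This gives $g_0\le g_1\le\cdots$ such that the density $f_i$ obtained from $g_i$ is admissible, is strict on $A\setminus\{0\}$, and makes every leadtime in $B_i$ irregular. At step $i$ we can make $\epsilon_i=\int(g_i-g_{i-1})$ as small as we wish.

The irregularity of the leadtimes in $B_i$ is witnessed by finitely many inequalities $R(y_1)>R(y_2)$ with $y_1<y_2$. Hence there is an $\eta_i>0$ such that it persists for every $g\ge g_i$ with $\int(g-g_i)\le\eta_i$. Choose the $\epsilon_j$ successively so that $\sum_{j>i}\epsilon_j\le\eta_i$ for all $i$ and $\sum_j\epsilon_j<\epsilon/2$.

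Let $g=\lim g_i$ and define $f$ by (2). Every leadtime outside $A$ is irregular. Since $f_i\to f$ in $L^1$, for $L\in A$ the ratio $R$ is a pointwise limit of nondecreasing functions, so $L$ is regular. The remaining assertions follow from $g\ge1$ and $\int(g-1)<\epsilon/2$. □

## 3. Continuous review model

The argument of Section 2 carries over with Poisson weights in place of binomial ones. Two restrictions on the set of regular leadtimes now appear, and we show that there are no others.

Customers arrive according to a Poisson process with rate $\lambda$, and their demand sizes are iid copies of $D$. Orders are placed at arrival epochs, and the leadtime is $T$. We measure the leadtime by $\tau=\lambda T$ and put $a_n=\tau^n/n!$. Let

$$\Psi_1=e^{-\tau}\sum_{n\ge0}a_n\Phi^n,\qquad\Psi_2=e^{-\tau}\sum_{n\ge0}a_n\Phi^{n+1}.$$

The loss function, that is, the expected holding and backorder cost charged to one decision epoch, satisfies

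$$\lambda G'(y)=-p+\lambda\pi\Psi_2(y)-(\lambda\pi-h-p)\Psi_1(y). \tag{11}$$

The leadtime $\tau$ is regular if and only if $R=\Psi_2/\Psi_1$ is nondecreasing [3, equation (6), Theorem 2 and Lemma 3].

Take $F=\Phi$ and define $Y$ and $U$ by (5), using the new $a_n$. When $F$ has a density, define $Z,V,W,H$ and strictness as before. On $[0,\infty)$ we have

$$\tau R=1+U/Y. \tag{12}$$

So a positive leadtime is again regular if and only if $U/Y$ is nondecreasing in $x$.

**Lemma 5.** *For every demand size distribution, the set of regular $\tau$ is closed and contains $[0,1]$.*

**Proof.** The set is closed because $R(y)$ is continuous in $\tau$. For $\tau=0$, $R=\Phi$. Let $0<\tau\le1$. On $[0,\infty)$, the function $U=-1+\sum_{n\ge2}(n-1)a_nF^n$ is nondecreasing and has limit $e^\tau(\tau-1)\le0$. Since $Y$ is positive and nondecreasing, $U/Y$ is nondecreasing. □

**Lemma 6.** *Lemma 3 holds in the continuous review model with any real $\tau_0>1$ in place of $L_0$.*

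**Proof.** Let a dot denote differentiation in $\tau$. We have $\dot U>0$, and $\rho=\dot V/\dot U$ is the average of $r_2,r_3,\dots$ with weights $\tau^{n-2}F^n/(n-2)!$. Hence $\tau\dot\rho$ is the covariance of $n$ and $r_n$ under these weights, which is positive by Lemma 1.

Put $Q=\rho U-V$. Then $Q<0$ when $U\le0$, and $\dot Q=\dot\rho U$. The derivative of $a_n/a_1$ is $(n-1)a_n/\tau^2$, so the computation leading to (8) gives

$$\dot H=\frac{Y\dot U}{\tau U^2}\,Q\qquad\text{where }U>0 .$$

It therefore suffices to find $x_0$ with $Q(\tau_0,x_0)=0$.

For small $x$, $U<0$ and so $Q<0$. As $x\to\infty$, $U/\dot U\to(\tau_0-1)/\tau_0>0$. Also, $\tau_0\dot V/V$ is the average of $n$ with weights $(n-1)a_nf^n(x)$, and this tends to infinity by (9). Thus

$$Q/V=(U/\dot U)(\dot V/V)-1>0$$

for large $x$, and $x_0$ exists by continuity. □

**Theorem 2.** *In the continuous review model, a set $A\subset[0,\infty)$ is the set of regular values of $\lambda T$ for some demand size distribution if and only if $A$ is closed and contains $[0,1]$. For any $\epsilon>0$, the demand size can be taken to have a positive density $f$ with $\int_0^\infty|f(x)-e^{-x}|\,dx<\epsilon$ and all moments finite.*

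**Proof.** Necessity is Lemma 5. For sufficiency, we first extend Lemma 4 to the closed set $A\cap[1,\infty)$ and any compact set $B\subset(1,\infty)$ disjoint from $A$. Since $f_w^n\le\sup f_w$ for all $n\ge1$, Lemma 2 shows that the four series (5) for $f_w$ converge to those for $f$, uniformly in $x$ and in bounded $\tau$.

For each $\tau_0\in B$, Lemma 6 and the closedness of $A$ provide a point $x_0$ and a height $\gamma_0$ satisfying (10). The inequality $H(\tau,x_0)<\gamma_0$ holds on a compact neighborhood of $\tau_0$. Finitely many such neighborhoods cover $B$, and the corresponding spikes make all of $B$ irregular for small $w$. The proof of strictness is unchanged, because $a_2/a_1$ and $a_3/a_1$ tend to infinity with $\tau$, and $A\cap[1,\bar\tau]$ is compact for every $\bar\tau$.

Now write the complement of $A$ as an increasing union of compact sets $B_i$, and repeat the proof of Theorem 1. The numbers $\eta_i$ exist because $B_i$ is compact and $R(y)$ is jointly continuous in $\tau$ and $f\in L^1$. For the limiting density, every $\tau\in A\cap[1,\infty)$ is regular and every $\tau\notin A$ is irregular. Lemma 5 covers $[0,1]$. □

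**Note.** Taking $A=[0,1]$ gives a single density for which every leadtime $T>1/\lambda$ is irregular. One may equally take $A$ to be the union of $[0,1]$ and a Cantor set.

## 4. Optimality of (s, S) policies

A loss function that is not quasiconvex may still admit an optimal (s, S) policy, for instance when its second local minimum is too high to matter. We show that at an irregular leadtime the costs can be chosen so that it does matter.

In both models, the inventory position is raised at each decision epoch from $x$ to $y\ge x$ at a cost $K1(y>x)+G(y)$, where $K>0$. It then falls to $y-D$. The criterion is the long-run average cost per epoch, and linear purchase costs are omitted as usual. An (s, S) policy, with $s\le S$, orders up to $S$ exactly when $x<s$.

The next lemma is known [4, 11]. We include a short proof, following the idea of Zheng [11], to cover both models in the present form.

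**Lemma 7.** *If $G$ is quasiconvex, then some (s, S) policy is average-cost optimal.*

**Proof.** The function $G$ is continuous and tends to infinity as $|y|\to\infty$. For $\ell\ge\min G$, write $\{G\le\ell\}=[s,\bar s]$ and

$$J(y)=\sum_{n\ge0}E\left[(G(y-D^n)-\ell)\,1(y-D^n\ge s)\right].$$

This function is continuous in $(y,\ell)$, is nonpositive for $y\le\bar s$, and attains its minimum at some $S\in[s,\bar s]$. The minimum goes from $0$ to $-\infty$ as $\ell$ increases, so we can choose $\ell$ with $J(S)=-K$. By the renewal reward theorem, the (s, S) policy then has average cost $\ell$.

Let $v=J$ on $(-\infty,\bar s]$ and $v=-K$ elsewhere. Then $-K\le v\le0$ and $v(y)\le G(y)-\ell+Ev(y-D)$ for all $y$. Consequently,

$$K1(y>x)+G(y)\ge\ell+v(x)-Ev(y-D)\qquad\text{for }y\ge x.$$

Summing over epochs shows that every policy has average cost at least $\ell$. □

**Theorem 3.** *Suppose that $\Phi$ is continuous and strictly increasing on $[0,\infty)$, an atom at zero being allowed. In either model, an average-cost optimal (s, S) policy exists for all $h,p,\pi,K>0$ if and only if the leadtime is regular.*

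**Proof.** Sufficiency is Lemma 7. Suppose the leadtime is irregular. Let $(\Phi_1,\Phi_2)$ stand for $(\Phi^L,\Phi^{L+1})$ or $(\Psi_1,\Psi_2)$, and in the second case choose the time unit so that $\lambda=1$. By (1) and (11), whenever $p,\theta>0$ and $h=1-p-\theta>0$, there is a $\pi>0$ for which the loss function $G_\theta$ satisfies

$$G_\theta'=-p+\Phi_2-\theta\Phi_1 .$$

*Step 1: Two separated minima of nearly equal value.* Take $0<y_1<y_2$ with $R(y_1)>R(y_2)$. Fix $0<p<\Phi_2(y_1)$ so small that the numbers $\theta_i=R(y_i)-p/\Phi_1(y_i)$ satisfy $\theta_1>\theta_2$. By the first-order condition, $y_i$ can minimize $G_\theta$ only if $\theta=\theta_i$. This cannot happen for both $i$, because $G_{\theta_1}-G_{\theta_2}$ is strictly decreasing on $(0,\infty)$. Hence some $z\in\{y_1,y_2\}$ minimizes no $G_\theta$ with $0<\theta<1-p$.

Consider the continuous function

$$d(\theta)=\min_{y\le z}G_\theta(y)-\min_{y\ge z}G_\theta(y).$$

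For small $\theta$, $G_\theta'>0$ on $[z,\infty)$, so $d<0$. For $\theta$ near $1-p$, we have $G_\theta'\le h-p(1-\Phi_1(z))<0$ on $(-\infty,z]$, so $d>0$. Let $\theta_0$ be the largest zero of $d$.

Since $z$ does not minimize $G_{\theta_0}$, there are $\zeta,M>0$ and an interval $I=(z_1,z_2)\subset(-M,M)$ containing $z$ such that, for all $\theta$ near $\theta_0$,

$$G_\theta\ge\min G_\theta+\zeta\quad\text{on }\ \Omega=I\cup\{y:|y|>M\}.$$

By the assumption on $\Phi$, there is an $\eta\in(0,1)$ such that $P(D>2M)\ge\eta$ and $P(y-D\in I)\ge\eta$ for all $y\in[z_2,M]$.

Fix $\theta$ slightly above $\theta_0$, so that $\delta=d(\theta)$ satisfies $0<\delta<\eta\zeta/4$. Write $G=G_\theta$, and subtract a constant so that $\min G=0$. The minimum of $G$ is then $0$ on $[z_2,M]$ and $\delta$ on $[-M,z_1]$.

*Step 2: Choice of $K$.* For an (s, S) policy, let $\omega$ be the order frequency and $\nu$ the long-run distribution of the position after ordering. Its cost is $C=K\omega+\int G\,d\nu$. From a position outside $\Omega$, the next demand takes the position below $-M$ with probability at least $\eta$. Either an order or an epoch in $\Omega$ follows. Thus $\omega+\nu(\Omega)\ge\eta(1-\nu(\Omega))$, and so

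$$\omega+2\nu(\Omega)\ge\eta. \tag{13}$$

If $s\le z_1$, no order is placed from $I$, so $\nu(\Omega)\ge\eta\,\nu([z_2,M])$. Therefore

$$\int G\,d\nu\ge\delta+(\zeta-\delta)\nu(\Omega)-\delta\,\nu([z_2,M])\ge\delta+\tfrac12\zeta\,\nu(\Omega).$$

Together with (13), this gives

$$C\ge\delta+\eta\min\{K,\zeta/4\}\qquad\text{if }s\le z_1. \tag{14}$$

Let $C^*(K)$ be the infimum of $C$ over the (s, S) policies with $s>z_1$. It is nondecreasing and 1-Lipschitz in $K$. Taking $s=S$ at a minimizer of $G$ gives $C^*(0)=0$, while (13) gives $C^*(\zeta/2)\ge\eta\zeta/2>\delta$. The largest solution of $C^*(K)=\delta$ is thus positive. Fix $K$ slightly above it, so that

$$\delta<C^*(K)<\delta+\eta\min\{K,\zeta/4\}. \tag{15}$$

*Step 3: No (s, S) policy is optimal.* Policies with $s\le z_1$ are excluded by (14) and (15). A policy with $s>z_1$ has cost $C>\delta$, so the bounded open set $O=\{y<z_1:G(y)<C\}$ is nonempty. Modify the policy by not ordering when the position is in $O$. Each order cycle is unchanged, except that with positive probability it is extended by epochs costing less than $C$ each. By the renewal reward theorem, the average cost strictly decreases. □

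The distributions constructed in Theorems 1 and 2 satisfy the assumption of Theorem 3. Therefore we have

**Corollary 1.** *Let $A$ be any set of nonnegative integers containing zero (periodic review), or any closed subset of $[0,\infty)$ containing $[0,1/\lambda]$ (continuous review). There is a demand distribution for which an average-cost optimal (s, S) policy exists for all $h,p,\pi,K>0$ if and only if the leadtime belongs to $A$.*

## 5. Unimodal demand

The densities constructed above are in general multimodal. We now determine how far the interval $[0,1]$ of Lemma 5 extends when the density is unimodal, that is, nondecreasing up to some point and nonincreasing thereafter. Let $\tau^*$ be the unique positive root of

$$\sum_{n\ge2}\frac{(n-1)\tau^n}{(n!)^2}=1 .$$

The first term alone shows that $\tau^*<2$. Numerically, $\tau^*\approx1.6698$.

**Lemma 8.** *Let $f$ be a unimodal density on $[0,\infty)$ and let $y>0$.*

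*(a) If $yf(y)\ge F(y)$, then $F^n(y)\le1/n!$ for all $n$.*

*(b) If $yf(y)<F(y)$, then $f^n(y)\ge r_1(y)F^n(y)$ for all $n\ge1$.*

**Proof.** (a) We may assume $F(y)>0$. Put $\beta=F(y)/y$. The set $\{x\le y:f(x)\ge\beta\}$ is an interval with right endpoint $y$. Hence $F(x)-\beta x$ first decreases and then increases on $[0,y]$. It vanishes at both ends, so $F(x)\le\beta x$ there. A demand conditioned to be at most $y$ is thus stochastically larger than a uniform variable on $[0,y]$. The sum of $n$ independent such uniform variables is at most $y$ with probability $1/n!$, and (a) follows.

(b) We claim that $f(x)\ge r_1(y)F(x)$ for $0<x\le y$. This is clear if $f(x)\ge f(y)$. Otherwise, unimodality gives $f\le f(x)$ on $[0,x]$, so $F(x)\le yf(x)$, and the claim follows from $r_1(y)<1/y$. Now convolve the claimed inequality with the distribution $F^{n-1}$ and evaluate at $y$. □

**Theorem 4.** *In the continuous review model, the leadtime $T$ is regular for every unimodal demand size density if and only if $\lambda T\le\tau^*$.*

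**Proof.** Let $0<\tau\le\tau^*$ and let $f$ be unimodal. The function $U/Y$ is absolutely continuous on $[0,\infty)$, so it suffices to show that $W\ge0$ at almost every $y>0$.

In case (a) of Lemma 8, the definition of $\tau^*$ gives $U\le0$, and $W\ge0$ follows from (6).

In case (b), put $m=1+U/Y$. By (12), $0\le m=\tau R(y)<2$. By the definition of $m$, $\sum_{n\ge0}(n-m)a_nF^n=0$. Apply Lemma 8(b) to the terms with $n\ge2$, and note that $f=r_1F$ at $y$. This gives

$$\frac WY=\sum_{n\ge1}(n-m)a_nf^n\ge r_1\sum_{n\ge1}(n-m)a_nF^n=r_1m\ge0 .$$

Conversely, let $\tau>\tau^*$. For the uniform density on $[0,1]$ we have $F^n(1)=1/n!$, so $U(\tau,1)>0$ and $H(\tau,1)$ is finite. Choose a positive $\gamma>H(\tau,1)$ and consider the unimodal density

$$f_w=(1-\gamma w)\,1_{[0,1]}+\gamma\,1_{[1-w,1]}.$$

These densities are uniformly bounded and converge in $L^1$ to the uniform density as $w\to0$. As in Section 3, the series (5) converge uniformly, so $H_w(\tau,x)\to H(\tau,1)$ uniformly over $x\in(1-w,1)$. On that interval $f_w>\gamma$. Hence $W<0$ there for small $w$, and $\tau$ is irregular. □

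By Lemmas 5 and 7, an (s, S) policy is average-cost optimal for every demand size distribution when $\lambda T\le1$. By Theorem 4, the same holds for every unimodal density when $\lambda T\le\tau^*$.

**Note.** Under periodic review, unimodality does not suffice at any $L\ge1$. The unimodal densities $\frac12 1_{[0,1]}+\frac1{2w}1_{[1-w,1]}$ converge weakly, as $w\to0$, to an equal mixture of the uniform distribution and an atom at $1$. For this mixture, $\Phi^L$ jumps at $y=L$, while $\Phi^{L+1}$ is positive and continuous there. Thus $R(L-\xi)>R(L+\xi)$ for small $\xi>0$, and this inequality persists for small $w$.
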